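# A pivotal self-normalized Wilcoxon test for change-points in long-range dependent time series

Claude

*Autonomous unpublished manuscript*

**Abstract.** Self-normalization frees the Wilcoxon change-point statistic from its unknown scaling factor, but under long-range dependence the limit law still depends on the Hurst parameter and the Hermite rank. We remove this dependence without estimating either quantity and without a bandwidth. A self-normalized statistic is computed from every initial segment of the sample, and a critical value follows these statistics at bounded speed in logarithmic time. The resulting non-randomized p-value is asymptotically uniform for every triangular array whose two-parameter Wilcoxon process converges to the bridge of a continuous self-similar process that is rough at the end point. No mixing or ergodicity is needed.

This covers non-degenerate long-range dependent subordinated Gaussian sequences of every Hermite rank. In that model, a small speed brings the power within any given distance of that of a test which knows the limit law and has a slightly smaller level. For strictly monotone transformations of fractional Gaussian noise, the level is asymptotically exact uniformly over $H\in(0,1)$. By contrast, comparing the statistic with a consistently estimated critical value gives asymptotic size one over the class of arrays above.

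## 1 Introduction

Let the observations have the form
$$X_i=\mu_i+G(\xi_i),\qquad i\ge1.$$
Here the $\mu_i$ are unknown constants, $G$ is measurable, and $(\xi_i)$ is a stationary sequence of standard Gaussian variables with autocovariances $\rho(k)\sim k^{-D}L(k)$, where $0<D<1$ and $L$ is slowly varying. The problem is to decide between the hypothesis $\mu_1=\dots=\mu_n$ and a single level shift at an unknown time. Wilcoxon-type tests for this problem are built from
$$W_{j,k}=\sum_{i=1}^{j}\sum_{l=j+1}^{k}\Big(1_{\{X_i\le X_l\}}-\frac12\Big),\qquad 0\le j\le k\le n .$$

Write $F$ for the distribution function of $G(\xi_1)$ and $H_q$ for the Hermite polynomials. Put $J_q(x)=E\big(H_q(\xi_1)1_{\{G(\xi_1)\le x\}}\big)$. The Hermite rank $m$ is the smallest $q\ge 1$ with $J_q\not\equiv0$, and $d_n^2=\operatorname{Var}\sum_{i\le n}H_m(\xi_i)$. The standard assumption in this model is
$$F\text{ is continuous},\qquad mD<1,\qquad \int J_m\,dF\neq0. \tag{S}$$
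For $mD<1$, Dehling and Taqqu (1989) proved that
$$\frac1{d_n}\sum_{i=1}^{\lfloor nt\rfloor}\big(1_{\{G(\xi_i)\le x\}}-F(x)\big)\xrightarrow{\ \mathcal D\ }\frac{J_m(x)}{m!}Z_m(t) \tag{1}$$
in the supremum norm on $[-\infty,\infty]\times[0,1]$. Here $Z_m$ is the Hermite process of order $m$ with Hurst parameter $H=1-mD/2$, and $d_n$ is regularly varying with index $H$. Dehling, Rooch and Taqqu (2013, 2017) used (1) to find the limit of $W_{\lfloor n\lambda\rfloor,n}/(nd_n)$, under the hypothesis and under shifts of order $d_n/n$.

The factor $d_n$ is unknown. Following Lobato (2001), Shao and Zhang (2010) and Shao (2011), Betken (2016) eliminated it by self-normalization. Under short-range dependence this step settles the problem, because the limit is a known functional of Brownian motion. Under (S), however, the limit of Betken's statistic is a functional of $Z_m$, so that the critical values depend on $m$ and $H$.

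Later work estimates these critical values, chiefly by subsampling. This method goes back, for long memory, to Hall, Jing and Lahiri (1998). It has been justified for general statistics of subordinated Gaussian sequences by Betken and Wendler (2018) and Bai and Taqqu (2017); see also Bai, Taqqu and Zhang (2016) and Betken and Wendler (2022). It needs a block length and conditions on the spectral density. Another estimator of critical values, based on almost sure limit theorems, is studied for rank statistics by Denker and Tabacu (2013). Recent pivotal self-normalized tests treat other nuisance parameters, such as functional parameters (Zhang and Shao, 2026) or a time-varying long-run variance (Heinrichs and Mies, 2026).

We ask whether the original aim of self-normalization can be reached under long-range dependence. Is there one rank statistic with one known null limit, justified by the invariance principle alone, which gives away almost no power?

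We show that there is. The construction uses the one property that all the limits share: a self-normalized functional of a self-similar process is stationary in the logarithm of the sample size (Lamperti, 1962). Let a bounded critical value rise at speed $\gamma(1-\alpha)$ while the statistic exceeds it and fall at speed $\gamma\alpha$ otherwise. In equilibrium it has no drift, so it is exceeded with probability exactly $\alpha$, whatever the law of the statistic. Since logarithmic time has an infinite past, equilibrium has been reached at the full sample size. A change after a proportion $\tau$ of the data affects a logarithmic time span of only $\log(1/\tau)$, and the critical value has little time to react.

The updating rule is a constant-gain version of the recursion of Robbins and Monro (1951). Such rules are used in online prediction by Gibbs and Candès (2021) and by Angelopoulos, Candès and Tibshirani (2023). The balance argument just given is that of Gibbs and Candès, who also note that the error probability equals $\alpha$ when their scheme is started in a stationary regime. Our comparison of extreme starting values follows Loynes (1962). The requirement that a test be valid under weak convergence alone is due to Müller (2011). What is new here, to our knowledge, is that running such a rule across sample sizes produces a pivot for an unknown self-similar limit.

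## 2 Main Results

We first describe the calibration for general statistics. Let $U_{n,1},\dots,U_{n,n}$ take values in $[0,1]$, with large values speaking against the hypothesis. In applications, $U_{n,k}$ is computed from the first $k$ of $n$ observations. Fix $\gamma>0$ and put $l_k=\log\frac{k}{k-1}$. For $\alpha\in[0,1]$, define $q_{n,1}(\alpha)=U_{n,1}$ and
$$q_{n,k}(\alpha)=\operatorname{median}\big\{q_{n,k-1}(\alpha)-\gamma\alpha l_k,\ \ U_{n,k},\ \ q_{n,k-1}(\alpha)+\gamma(1-\alpha)l_k\big\}. \tag{2}$$
The p-value is
$$p_n=\operatorname{Leb}\{\alpha\in[0,1]:\ q_{n,n}(\alpha)\ge U_{n,n}\}.$$
By induction, $q_{n,n}$ is continuous and non-increasing in $\alpha$. Hence, for $0<\alpha<1$,
$$p_n<\alpha\iff U_{n,n}>q_{n,n}(\alpha). \tag{3}$$

**Assumption A.** There is a stochastically continuous process $(U(t))_{0<t\le1}$ with the following properties.

- (A1) The finite-dimensional distributions of $(U_{n,\lceil nt\rceil})_{0<t\le 1}$ converge to those of $U$.
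- (A2) $U(c\,\cdot)$ has the same law as $U$ for every $c\in(0,1)$.
- (A3) $|U(1)-U(1-h)|/h\to\infty$ in probability as $h\downarrow0$.

**Theorem 1.** *Under Assumption A, and for every fixed $\gamma>0$, $p_n$ converges in distribution to the uniform law on $[0,1]$.*

The constant $\gamma$ does not depend on $n$, and the law of $U$ is never estimated. Constant statistics show that (A3) cannot simply be dropped. It can always be enforced by a small randomization, and (A2) is automatic for a single sequence of statistics. Let $\Phi$ be the standard normal distribution function.

**Corollary 1.** *Let $(U_k)_{k\ge1}$ be $[0,1]$-valued statistics such that the finite-dimensional distributions of $(U_{\lceil nt\rceil})_{0<t\le1}$ converge to those of a stochastically continuous process. Let $\zeta_1,\zeta_2,\dots$ be independent standard normal variables, independent of the data, and let $0<\eta<1$. Then the p-value computed from*
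$$U_{n,k}=(1-\eta)U_k+\eta\,\Phi\big(k^{-1/2}(\zeta_1+\dots+\zeta_k)\big)$$
*is asymptotically uniform.*

For the change-point problem, randomization can be avoided by a suitable choice of the normalizer. Fix $0<\tau_1<\tau_2<1$ and let $\mathcal G$ be the set of broken lines
$$g(r)=a+br+c\,(r-\lambda)_+,\qquad a,b,c\in\mathbb R,\quad\lambda\in[\tau_1,\tau_2].$$
For a bounded measurable function $w$ on $[0,1]$, define
$$N(w)=\sup_r|w(r)|,\qquad V(w)=\inf_{g\in\mathcal G}\|w-g\|_{L^2[0,1]},\qquad \Psi(w)=1-\frac{V(w)}{N(w)}\in[0,1],$$
with $\Psi(0)=0$. From now on, except in the general Theorem 1 and Corollary 1 and their proofs,
$$U_{n,k}=\Psi(w_k),\qquad w_k(r)=W_{\lfloor kr\rfloor,k}. \tag{4}$$
Thus $U_{n,n}$ is an increasing function of the Wilcoxon change-point statistic $\max_j|W_{j,n}|$ divided by $V(w_n)$. As in Shao and Zhang (2010), the normalizer discounts the kink that a level shift produces. The p-value depends on the data only through their ranks.

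We allow the observations to form a triangular array.

**Assumption W.** There are constants $a_n>0$ and a continuous process $Z$ on $[0,1]$ with $Z(0)=0$ such that $W(s,t)=tZ(s)-sZ(t)$ satisfies the following.

- (W1) $a_n^{-1}W_{\lfloor ns\rfloor,\lfloor nt\rfloor}\xrightarrow{\mathcal D}W(s,t)$ in the supremum norm on $\{0\le s\le t\le1\}$.
- (W2) For some $\beta$ and all $c\in(0,1)$, $W(c\,\cdot,c\,\cdot)$ has the law of $c^{\beta}W$.
- (W3) $|Z(1)-Z(1-h)|/h\to\infty$ in probability as $h\downarrow0$.

Conditions (W2) and (W3) hold for every $H$-self-similar process with stationary increments, $H<1$ and $P(Z(1)=0)=0$. Indeed, the ratio in (W3) then has the law of $h^{H-1}|Z(1)|$.

To obtain consistency we also reject when the statistic is extremely large, a device similar to the power enhancement of Fan, Liao and Yao (2015). Take any sequence $K_n\to\infty$, for example $K_n=\log n$, and put
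$$p_n^*=p_n\,1_{\{U_{n,n}\le1-1/K_n\}}.$$

**Theorem 2.** *Under Assumption W, the statistics (4) satisfy Assumption A. For every $\gamma>0$, both $p_n$ and $p_n^*$ converge in distribution to the uniform law on $[0,1]$.*

**Corollary 2.** *Assumption W, and hence the conclusion of Theorem 2, holds in each of the following cases.*

*(a) The sequence $(X_i)$ is stationary and ergodic with continuous distribution function $F$. For some $b_n$, regularly varying with index in $(0,1)$,*
$$b_n^{-1}\sum_{i\le nt}\big(1_{\{X_i\le x\}}-F(x)\big)\xrightarrow{\ \mathcal D\ }\mathcal E(x,t)$$
*in the supremum norm. The limit is continuous on $[-\infty,\infty]\times[0,1]$, and $\int\mathcal E(x,1)\,dF(x)\ne0$ almost surely.*

*(b) $X_i=\mu+G(\xi_i)$ and (S) holds.*

Part (a) includes weakly dependent sequences with a Kiefer-type limit and a positive long-run variance of $F(X_i)$. The user therefore need not decide whether the memory is short or long.

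Betken's statistic $T_k(\tau_1,\tau_2)$ can be calibrated as well. By the proof of her Theorem 1, it is a functional of the Wilcoxon process of the first $k$ observations that is almost surely continuous at the limit. In case (b), Corollary 1 thus applies to $T_k/(1+T_k)$.

We turn to the alternatives
$$A_{\tau,\Delta_n}:\qquad \mu_i=\mu+\Delta_n1_{\{i>\lfloor n\tau\rfloor\}}.$$
Put $\theta(\Delta)=\int\big(F(x+\Delta)-F(x)\big)\,dF(x)$. For continuous $F$, this is non-zero whenever $\Delta\neq0$.

**Theorem 3.** *Assume (S) and $\tau\in[\tau_1,\tau_2]$. If $n|\theta(\Delta_n)|/(K_nd_n)\to\infty$, then $P(p_n^*=0)\to1$ under $A_{\tau,\Delta_n}$. In particular, with $K_n=\log n$, the test is consistent against every fixed shift at such a $\tau$.*

For smaller shifts, including the local alternatives $\Delta_n\sim c\,d_n/n$, the benchmark is the oracle test. It knows $m$ and $H$ and compares $U_{n,n}$ with a quantile of $\Psi(Z_m^\circ)$, where $Z^\circ(r)=Z(r)-rZ(1)$. The law of $\Psi(Z_m^\circ)$ has no atoms, by Lemma 3 below.

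**Theorem 4.** *Assume (S). Let $0<\alpha'<\alpha<1$, $0<\tau<1$ and $\varepsilon>0$, and let $z$ satisfy $P(\Psi(Z_m^\circ)>z)=\alpha'$. There is $\gamma_0>0$ such that, for every $\gamma\le\gamma_0$ and every sequence $(\Delta_n)$,*
$$\limsup_{n\to\infty}P\big(U_{n,n}>z,\ p_n\ge\alpha\big)\le\varepsilon\qquad\text{under }A_{\tau,\Delta_n}.$$

So, outside an event of asymptotic probability at most $\varepsilon$, the pivotal test rejects at level $\alpha$ whenever the oracle rejects at level $\alpha'$. The same holds for $p_n^*\le p_n$. The constant $\gamma_0$ may depend on $m$ and $D$, but the level is asymptotically exact for every $\gamma$.

## 3 Fractional Gaussian noise

The simulations in Betken (2016) use fractional Gaussian noise, $\xi_i=B_H(i)-B_H(i-1)$, where $B_H$ is a fractional Brownian motion. Because Theorem 2 admits triangular arrays, we can let $H$ vary with $n$ and obtain a uniform statement.

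**Theorem 5.** *Let $X_i=\mu+G(\xi_i)$, where $G$ is strictly monotone and $(\xi_i)$ is fractional Gaussian noise with Hurst parameter $H$. For every $\gamma>0$,*
$$\sup_{G}\ \sup_{0<H<1}\ \sup_{0<\alpha<1}\big|P(p_n<\alpha)-\alpha\big|\longrightarrow0,$$
*and the same is true of $p_n^*$.*

The range includes antipersistence, the transition at $H=1/2$, and the boundary $H\to1$, where the limit is an integrated log-correlated field.

The proof also offers an explanation for Betken's finding that self-normalization greatly improves the size at $H=0.9$. For $H$ near $1$, the Wilcoxon process is close to a multiple of the CUSUM process of $(\xi_i)$, uniformly in $H$. The multiple contains the factor
$$\big(1-H(2H-1)n^{2H-2}\big)^{-1/2}.$$
This factor tends to $1$, but not uniformly in $H$, and it is about $1.18$ for $H=0.9$ and $n=100$. Normalization by $nd_n$ ignores it, whereas self-normalization cancels it.

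The last theorem shows that the $\varepsilon$ in Theorem 4 is the unavoidable price of validity under Assumption W. Its proof adapts the change-of-measure idea of Müller (2011) to stationary rows.

**Theorem 6.** *Let $1/2<H_0<1$ and $z<1$. Let $\phi_n\in\{0,1\}$ be tests such that $P(U_{n,n}>z,\ \phi_n=0)\to0$ under fractional Gaussian noise with parameter $H_0$. For every $H_1\in(0,1)$ there is an array with stationary Gaussian rows which satisfies Assumption W with $Z=B_{H_1}$ and for which*
$$\liminf_{n\to\infty}P(\phi_n=1)\ge P\big(\Psi(B_{H_1}^\circ)>z\big).$$
*The right-hand side tends to $1$ as $H_1\downarrow0$.*

The assumption is met by every test that compares $U_{n,n}$ with a critical value estimated consistently under one value $H_0$, whether by subsampling or by plugging in an estimate of $H$. All such tests have asymptotic size one over the arrays of Assumption W, while the test based on $p_n$ has limiting level $\alpha$ for each of these arrays.

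All results of this paper are asymptotic. We prove no rate of convergence and report no simulations. Since (2) runs for a logarithmic time of only $\log n$, its starting value may matter in moderate samples. The proof of Theorem 1 shows that the test (3) keeps its asymptotic level if the recursion starts at any index $o(n)$ from any value in $[0,1]$. This value may depend on the data, and could for example be a subsampling critical value.

## 4 Proofs

Throughout, $\alpha\in(0,1)$ and $\gamma>0$ are fixed, and $C$ denotes constants that may change from line to line. Let $u:[a,b]\to[0,1]$ be measurable. We call a Lipschitz function $q:[a,b]\to[0,1]$ a *tracker* of $u$ if, almost everywhere,
$$\gamma\big(1_{\{u>q\}}-\alpha\big)\le q'\le\gamma\big(1_{\{u\ge q\}}-\alpha\big). \tag{5}$$

**Lemma 1.** *For every $u$ and every $x\in[0,1]$ there is exactly one tracker with $q(a)=x$, and it is non-decreasing in $x$. Trackers $q$ and $\tilde q$ of $u$ and $\tilde u$ with the same starting value satisfy*
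$$\sup|q-\tilde q|\le2\big(\gamma\|u-\tilde u\|_{L^1}\big)^{1/2}. \tag{6}$$

*Proof of Lemma 1.* Let $q$ and $\tilde q$ be trackers of $u$ and $\tilde u$ with $q(a)\le\tilde q(a)$, and let $\delta\ge0$. On the set where $q-\tilde q>\delta$ and $u-\tilde u\le\delta$, the inequality $u\ge q$ implies $\tilde u>\tilde q$. Hence $q'\le\tilde q'$ almost everywhere on this set. Elsewhere, $q'-\tilde q'\le\gamma$. Integrating the derivative of $(q-\tilde q-\delta)_+$ gives
$$q-\tilde q\le\delta+\gamma\operatorname{Leb}\{u-\tilde u>\delta\}.$$
For $u=\tilde u$ and $\delta=0$, this proves monotonicity and uniqueness. Markov's inequality, optimization in $\delta$ and symmetry give (6).

If $u$ is a step function, we construct a tracker on each interval of constancy. It moves towards $u$, at speed $\gamma(1-\alpha)$ upwards or $\gamma\alpha$ downwards, and stays there on arrival. For general $u$, take step functions $u_j\to u$ in $L^1$ and almost everywhere. By (6), their trackers $q_j$ converge uniformly to some $q$. Almost everywhere,
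$$\liminf_j1_{\{u_j>q_j\}}\ge1_{\{u>q\}},\qquad\limsup_j1_{\{u_j\ge q_j\}}\le1_{\{u\ge q\}}.$$
By Fatou's lemma, the integrated form of (5) passes to the limit on every subinterval. $\square$

For a function $v$ on $[-M,0]$, let $Q_M^x(v)$ be the value at $0$ of its tracker started from $x$ at time $-M$. By (6), $Q_M^x$ is continuous with respect to the $L^1$ norm. Under Assumption A, put
$$u_n(s)=U_{n,\lceil ne^s\rceil},\qquad u(s)=U(e^s),\qquad s\le0.$$
The process $u$ is stationary and stochastically continuous, and we take a measurable version.

**Lemma 2.** *For every $M>0$, $(u_n,u_n(0))\xrightarrow{\mathcal D}(u,u(0))$ in $L^1[-M,0]\times\mathbb R$.*

*Proof of Lemma 2.* Let $\pi_hv(s)=v(h\lceil s/h\rceil)$. By (A1), $(\pi_hu_n,u_n(0))$ converges in distribution to $(\pi_hu,u(0))$. By (A1) and dominated convergence,
$$\lim_{n\to\infty}E\|u_n-\pi_hu_n\|_{L^1}=E\|u-\pi_hu\|_{L^1}.$$
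The right-hand side tends to $0$ with $h$, by stochastic continuity. Theorem 3.2 in Billingsley (1999) completes the proof. $\square$

**Lemma 3.** *If $q$ is a random $\gamma$-Lipschitz function on $[-M,0]$, then $\operatorname{Leb}\{u=q\}=0$ almost surely. In particular, the law of $U(1)$ has no atoms.*

*Proof of Lemma 3.* Let $A=\{s:u(s)=q(s)\}$. Translation is continuous in $L^1$, so $\operatorname{Leb}(A\cap(A+h))\to\operatorname{Leb}(A)$ as $h\downarrow0$. If $s\in A\cap(A+h)$, then $|u(s)-u(s-h)|\le\gamma h$. Stationarity and (A3) therefore give
$$E\operatorname{Leb}(A)\le M\lim_{h\downarrow0}P\big(|u(0)-u(-h)|\le\gamma h\big)=0.$$
For the second assertion, take $q$ constant. $\square$

*Proof of Theorem 1.* The function $u_n$ equals $U_{n,k}$ on $(\log\frac{k-1}n,\log\frac kn]$, an interval of length $l_k$. By the construction in Lemma 1, the numbers (2) are the values of a tracker $q_n$ of $u_n$ at the points $\log(k/n)$. For $n\ge e^M$, monotonicity in the starting value yields
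$$Q_M^0(u_n)\le q_{n,n}(\alpha)\le Q_M^1(u_n). \tag{7}$$

Let $q^x$ be the tracker of $u$ on $[-M,0]$ started from $x$. By Lemma 3, the two bounds in (5) agree almost everywhere. Hence
$$\int_{-M}^01_{\{u>q^x\}}\,ds=\int_{-M}^01_{\{u\ge q^x\}}\,ds=\alpha M+\frac{q^x(0)-x}{\gamma}.$$
By stationarity, $(u(y-M),q^x(y-M))$ has the law of $(u(0),Q_y^x(u))$ for $0<y\le M$. Taking expectations for $x=1$ and $x=0$, we obtain
$$\int_0^MP\big(u(0)>Q_y^1(u)\big)\,dy\ge\alpha M-\frac1\gamma,\qquad\int_0^MP\big(u(0)\ge Q_y^0(u)\big)\,dy\le\alpha M+\frac1\gamma .$$

Trackers stay in $[0,1]$. Lemma 1 thus shows that $Q_y^1(u)$ is non-increasing and $Q_y^0(u)$ is non-decreasing in $y$. So the first integrand is non-decreasing and the second is non-increasing, and
$$P\big(u(0)>Q_M^1(u)\big)\ge\alpha-\frac1{\gamma M},\qquad P\big(u(0)\ge Q_M^0(u)\big)\le\alpha+\frac1{\gamma M}.$$
The first event corresponds to an open set of pairs $(u,u(0))$, the second to a closed set. By (3), (7), Lemma 2 and the portmanteau theorem,
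$$\alpha-\frac1{\gamma M}\le\liminf_{n}P(p_n<\alpha)\le\limsup_{n}P(p_n<\alpha)\le\alpha+\frac1{\gamma M}.$$
Now let $M\to\infty$. $\square$

*Proof of Corollary 1.* Let $U$ be the limit of the original statistics. For $c=a/b$ with integers $0<a<b$, we have $U_{\lceil(bn)ct\rceil}=U_{\lceil(an)t\rceil}$. Letting $n\to\infty$ gives (A2) for rational $c$, and stochastic continuity extends it to all $c$.

The randomized statistics have the limit $(1-\eta)U(t)+\eta Y(t)$, where $Y(t)=\Phi(B(t)/\sqrt t)$ and $B$ is an independent Brownian motion. This limit is stochastically continuous and satisfies (A2). As $h\downarrow0$, the variable $h^{-1/2}(Y(1)-Y(1-h))$ converges in distribution to $\Phi'(\zeta_1)\zeta_2$, which has a continuous distribution function. Therefore, for every $K$,
$$\sup_{x\in\mathbb R}P\big(|x+\eta(Y(1)-Y(1-h))|\le Kh\big)\longrightarrow0.$$
Conditioning on $U$ gives (A3). $\square$

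*Proof of Theorem 2.* The functionals $N$ and $V$ are Lipschitz in the supremum norm. Hence $\Psi$ is continuous at every $w\ne0$. It is also invariant under multiplication by non-zero constants.

By (W3), $Z$ is almost surely not differentiable at $1$, so $W(\cdot,1)\neq0$ almost surely. By (W2), the same holds for $W(t\,\cdot,t)$, for each fixed $t>0$. The continuous mapping theorem now gives (A1), with the stochastically continuous limit $U(t)=\Psi(W(t\,\cdot,t))$. Condition (A2) follows from (W2).

It remains to verify (A3). Since $\mathcal G$ is invariant under the addition of affine functions, $U(t)=1-V_t/N_t$, where
$$V_t=V(Z(t\,\cdot)),\qquad N_t=\sup_{0\le r\le1}|Z(rt)-rZ(t)|.$$
We show that $V_t$ is Lipschitz near $t=1$, whereas $N_t$ inherits the roughness of $Z$.

The infimum defining $V_t$ may be restricted to those $g\in\mathcal G$ with $\|g\|_{L^2}\le2\|Z\|_\infty$. The Gram matrix of $1$, $r$ and $(r-\lambda)_+$ is uniformly positive definite for $\lambda\in[\tau_1,\tau_2]$. Hence the coefficients of such $g$ are bounded by $C\|Z\|_\infty$. It follows that the functions
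$$t\longmapsto\int_0^1(Z(rt)-g(r))^2dr=\frac1t\int_0^t\big(Z(v)-g(v/t)\big)^2dv$$
have a common Lipschitz constant $C\|Z\|_\infty^2$ on $[1/2,1]$. So does their infimum $V_t^2$. The infimum is attained, and $Z\notin\mathcal G$ almost surely by (W3). Thus, almost surely,
$$V_1>0\qquad\text{and}\qquad V_{1-h}-V_1=O(h). \tag{8}$$

Next, put $y_t=Z^\circ(t)/t$ and
$$\nu(y)=\max_{0\le v\le1,\ \sigma=\pm1}\sigma\big(Z^\circ(v)-vy\big).$$
We have $N_t=\sup_{v\le t}|Z^\circ(v)-vy_t|$. Since $Z^\circ(1)=0$, $N_1>0$ and $y_t\to0$, it follows that $N_t=\nu(y_t)$ for $t$ near $1$.

The function $\nu$ is the maximum of a compact family of affine functions. Its right and left derivatives at $0$ are the largest and the smallest of the slopes $-\sigma v$ over the maximizers $(v,\sigma)$ at $y=0$. No maximizer has $v=0$, because $Z^\circ(0)=0$. Both derivatives are therefore non-zero, and there is a random $c_0>0$ such that
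$$|N_t-N_1|\ge c_0|y_t|\qquad\text{for }t\text{ near }1. \tag{9}$$

By (W3), $|y_{1-h}|/h\to\infty$ in probability. Combining (8) and (9) with
$$U(1)-U(t)=\frac{V_t-V_1}{N_t}+\frac{V_1(N_1-N_t)}{N_tN_1}$$
proves (A3). Theorem 1 gives the assertion on $p_n$. By (8), $U(1)<1$ almost surely, so $P(p_n^*\ne p_n)\to0$. $\square$

*Proof of Corollary 2.* (a) Put $e_k(x)=\sum_{i\le k}(1_{\{X_i\le x\}}-F(x))$. Then $\int e_k\,dF=\sum_{i\le k}(\frac12-F(X_i))$, and therefore
$$W_{j,k}=k\int e_j\,dF-j\int e_k\,dF+\sum_{l=j+1}^k\Big(e_j(X_l)-\int e_j\,dF\Big). \tag{10}$$

Fix $\varepsilon>0$. The law of $\mathcal E$ is tight in the space of continuous functions. Hence there are finitely many bounded continuous functions $g_1,\dots,g_r$ with the following property: for large $n$, with probability at least $1-\varepsilon$, each $e_j/b_n$ with $j\le n$ is uniformly within $\varepsilon$ of one of them. On this event the last sum in (10), divided by $nb_n$, is bounded in modulus by
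$$2\varepsilon+\frac2n\max_{i\le r}\max_{k\le n}\Big|\sum_{l\le k}\Big(g_i(X_l)-\int g_i\,dF\Big)\Big|.$$
The second term tends to $0$ by the ergodic theorem. Thus (W1) holds with $a_n=nb_n$ and $Z(t)=\int\mathcal E(x,t)\,dF(x)$.

The process $Z$ is the limit of the partial sums of a stationary sequence under a regularly varying normalization. It therefore has stationary increments and is self-similar with the index of $b_n$. Together with $Z(1)\ne0$, this gives (W2) and (W3).

(b) The sequence is ergodic because $\rho(k)\to0$, and $J_m$ is continuous because $F$ is. The variable $Z_m(1)$ is a non-zero element of a Wiener chaos, so it has a density (Shigekawa, 1980). Hence (1) and (S) verify the conditions of (a). $\square$

*Proof of Theorem 3.* Write $\varepsilon_i=G(\xi_i)$ and $k^*=\lfloor n\tau\rfloor$. Define $e_k$ as above, with $\varepsilon_i$ in place of $X_i$. By (1), $E_n=\max_{k\le n}\sup_x|e_k(x)|=O_P(d_n)$. Let $g:\mathbb R\to[0,1]$ be non-decreasing and possibly random. Writing $g=\int_0^11_{\{g>y\}}dy$, we see that
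$$\Big|\sum_{i=j+1}^k\Big(g(\varepsilon_i)-\int g\,dF\Big)\Big|\le2E_n,\qquad0\le j\le k\le n. \tag{11}$$

Since $F$ is continuous and $|\rho(k)|<1$ for $k\ge1$, there are almost surely no ties. With $R_i$ denoting the rank of $X_i$,
$$W_{j,n}=\sum_{i\le j}\Big(\frac{n+1}2-R_i\Big).$$
On each side of $k^*$, the number $R_i/n$ is one and the same non-decreasing function of $\varepsilon_i$. By (11), $j\mapsto W_{j,n}$ is within $4nE_n$ of a continuous broken line with knot $k^*$ and slopes bounded by $n$. Rounding contributes $O(n)$, so $V(w_n)=O_P(nd_n)$.

On the other hand, (11) also gives
$$W_{k^*,n}=\sum_{l>k^*}\Big(k^*F(\varepsilon_l+\Delta_n)-\frac{k^*}2+e_{k^*}(\varepsilon_l+\Delta_n)\Big)=k^*(n-k^*)\theta(\Delta_n)+O_P(nd_n).$$
Consequently $K_n(1-U_{n,n})=K_nV(w_n)/N(w_n)\to0$ in probability. The last assertion of the theorem follows because $n/d_n$ is regularly varying with positive index. $\square$

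*Proof of Theorem 4.* Let $u$ be the limit process under the hypothesis. We first show that it is ergodic. By Taqqu (1979), $Z_m(t)$ is a multiple of the $m$-fold Wiener–Itô integral of the kernel
$$\int_0^t\prod_{i=1}^m(v-y_i)_+^{-(1+D)/2}\,dv$$
with respect to a two-sided Brownian motion $B$. Let $\Theta_sB(y)=e^{-s/2}B(e^sy)$. A change of variables shows that $e^{-sH}Z_m(e^st)$ is the same integral with respect to $\Theta_sB$. Hence $u(s)=f(\Theta_sB)$ for a measurable function $f$. The flow $\Theta$ acts as the time shift on two independent Ornstein–Uhlenbeck processes, so it is mixing.

By Lemma 3 there is $z'<z$ with $P(u(0)>z')<\alpha$. Put
$$I(y)=\int_{-y}^0\big(1_{\{u(s)>z'\}}-\alpha\big)\,ds,\qquad S=\sup_{y\ge0}I(y).$$
By the ergodic theorem, $I(y)\to-\infty$ and $S<\infty$ almost surely. Neither quantity involves $\gamma$.

Wherever a tracker $q$ of $u$ exceeds $z'$, (5) gives $q'\le\gamma(1_{\{u>z'\}}-\alpha)$. Consider the last time in $[-M,0]$ at which $q\le z'$, if there is one. This yields
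$$Q_M^1(u)\le\max\{z'+\gamma S,\ 1+\gamma I(M)\}. \tag{12}$$

Let $s_0=\log(\tau/2)$. For large $n$, the restriction of $u_n$ to $s\le s_0$ involves only observations before the change. Moreover, $q_{n,n}(\alpha)\le q_n(s_0)+\gamma|s_0|$. On the event in the theorem we have $q_{n,n}(\alpha)>z$. By Lemmas 1 and 2 and stationarity, the upper limit in the theorem is therefore at most
$$P\big(Q_M^1(u)+\gamma|s_0|\ge z\big)$$
for every $M$. Letting $M\to\infty$ and using (12), we obtain the bound $P\big(\gamma(S+|s_0|)\ge z-z'\big)$. It does not depend on $(\Delta_n)$ and decreases to $0$ as $\gamma\downarrow0$. $\square$

The proof of Theorem 5 rests on two lemmas, in which the $n$-th row consists of fractional Gaussian noise with parameter $H=H_n$. By antisymmetry, and with $\operatorname{sign}0=0$,
$$W_{j,k}=\frac12\sum_{i\le j}\sum_{l\le k}\operatorname{sign}(\xi_l-\xi_i),\qquad j\le k. \tag{13}$$
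Every set $\{1,\dots,j\}$ is a disjoint union of dyadic intervals of distinct lengths. For square integrable variables $r_{il}$, this gives the maximal inequality
$$\Big\|\max_{j,k\le n}\Big|\sum_{i\le j}\sum_{l\le k}r_{il}\Big|\Big\|_2\le\sum_{0\le a,b\le\log_2n}\Big(\sum_{I,J}E\Big(\sum_{(i,l)\in I\times J}r_{il}\Big)^2\Big)^{1/2}, \tag{14}$$
where $I$ and $J$ range over the dyadic subintervals of $\{1,\dots,n\}$ of lengths $2^a$ and $2^b$. We also use the identity $E(\operatorname{sign}Y\operatorname{sign}Y')=\frac2\pi\arcsin\varrho$ for centred, jointly Gaussian variables with correlation $\varrho$.

**Lemma 4.** *If $H_n\to H_\infty\in(1/2,1]$, then Assumption W holds.*

*Proof of Lemma 4.* For large $n$ we have $D=2-2H\le D_0$ with some $D_0<1$. Put $c_H=H(2H-1)$ and
$$\sigma^2=2(1-c_Hn^{-D}),\qquad\epsilon_n=\frac{2Dn^{-D}}{\sigma^2}\le\frac D{n^D-1}\le\frac1{\log n},\qquad b(k)=1-\frac{2(1-\rho(k))}{\sigma^2}.$$
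For $0<|x|\le1$, let $\kappa_D(x)=(|x|^{-D}-1)/D$ and $\kappa_0(x)=\log(1/|x|)$. By convexity in $D$,
$$0\le\kappa_D(x)\le|x|^{-D_0}/D_0. \tag{15}$$
Since $\rho(k)=c_H\int_0^1\int_0^1|k+x-y|^{-D}dx\,dy$, we have for $|k|<n$
$$0\le b(k)=c_H\epsilon_n\int_0^1\!\!\int_0^1\kappa_D\Big(\frac{k+x-y}n\Big)dx\,dy\le C\epsilon_n\Big(\frac{|k|+1}n\Big)^{-D_0}. \tag{16}$$

Let $Y_{il}=(\xi_l-\xi_i)/\sigma$ and $r_{il}=\operatorname{sign}Y_{il}-\sqrt{2/\pi}\,Y_{il}$. Then $\operatorname{Var}Y_{il}=1-b(l-i)$ and
$$\operatorname{Cov}(Y_{il},Y_{i'l'})=\tfrac12\big(b(i-i')+b(l-l')-b(i-l')-b(l-i')\big).$$
Let $b^*$ be the largest value of $b$ at the six differences of $i,l,i',l'$. Suppose that $b^*\le1/2$. Then the correlation $\varrho$ of $Y_{il}$ and $Y_{i'l'}$ satisfies $|\varrho|\le2b^*$, and their standard deviations $v$ and $v'$ lie in $[1-b^*,1]$. Therefore
$$|E\,r_{il}r_{i'l'}|=\frac2\pi\big|\arcsin\varrho-\varrho+\varrho(1-v)(1-v')\big|\le C(b^*)^3.$$
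For $b^*>1/2$ the bound $C(b^*)^3$ is trivial.

Choose $p\in(1,3]$ with $\vartheta=pD_0<1$. Since $b^*\le1$, we may replace the exponent $3$ by $p$. For an interval $J$ of length $yn$ and any index $i$,
$$\sum_{l\in J}\Big(\frac{|l-i|+1}{n}\Big)^{-\vartheta}\le Cny^{1-\vartheta}.$$
Together with (16), this shows that for $|I|=xn$ and $|J|=yn$,
$$E\Big(\sum_{I\times J}r_{il}\Big)^2\le C\epsilon_n^p\,n^4(xy)^{2-\vartheta}.$$
There are at most $1/(xy)$ dyadic rectangles of this shape, and $(xy)^{(1-\vartheta)/2}$ has a bounded sum over all shapes. So (14) is $O(n^2\epsilon_n^{p/2})$. With $S_k=\xi_1+\dots+\xi_k$, we conclude from (13) that
$$\max_{j\le k\le n}\Big|W_{j,k}-\frac{jS_k-kS_j}{\sigma\sqrt{2\pi}}\Big|=o_P\big(n^2\epsilon_n^{1/2}\big). \tag{17}$$

The vector $(S_k)_{k\le n}$ has the law of $(-n^HB_H(k/n))_{k\le n}$, and $\sigma\epsilon_n^{1/2}=(2D)^{1/2}n^{H-1}$. Put $a_n=n^2\epsilon_n^{1/2}/(2\sqrt\pi)$ and $Z^{(D)}=D^{-1/2}B_H^\circ$. The linear term in (17), divided by $a_n$, then has the law of $tZ^{(D)}(s)-sZ^{(D)}(t)$ at the points $s=j/n$, $t=k/n$. The functions $f_t=1_{[0,t]}-t$ have integral zero, so
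$$\operatorname{Cov}\big(Z^{(D)}(s),Z^{(D)}(t)\big)=c_H\int_0^1\!\!\int_0^1f_s(x)f_t(y)\kappa_D(x-y)\,dx\,dy.$$
By (15), this expression is continuous in $D\in[0,D_0]$, and the increments have variance at most $C|t-s|^{2-D_0}$. Hence $Z^{(D)}$ converges in distribution in $C[0,1]$ to a continuous Gaussian process $Z$. Its covariance is given by the same formula at $D_\infty=2-2H_\infty$, also when $D_\infty=0$. This proves (W1).

The scaling relation (W2) holds for $Z^{(D)}$ with $\beta=1+H$, and it passes to the limit. Finally, $Z(1)=0$ and $f_{1-h}=h-1_{(1-h,1]}$, so that
$$h^{-2}\operatorname{Var}Z(1-h)\ge c_{H_\infty}\big(\kappa_{D_\infty}(h)-C\big)\longrightarrow\infty.$$
Since $Z$ is Gaussian, (W3) follows. $\square$

**Lemma 5.** *If $H_n\to H_\infty\in[0,1/2]$, then Assumption W holds with $Z$ a Brownian motion.*

*Proof of Lemma 5.* We may assume $H\le0.55$, and we put $H'=\max(H,1/2)$. From $2\rho(k)=|k+1|^{2H}-2|k|^{2H}+|k-1|^{2H}$ we obtain, for $k\ge1$,
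$$|\rho(k)|\le\min\{1/2,\ Ck^{-0.9}\},\qquad\Lambda_k:=\sum_{|j|<k}|\rho(j)|\le2k^{2H'-1}.$$
Let $\psi(x,y)=\frac12\operatorname{sign}(y-x)-\Phi(y)+\Phi(x)$ and $Y_k=\sum_{i\le k}(\frac12-\Phi(\xi_i))$. By (13),
$$W_{j,k}=kY_j-jY_k+\sum_{i\le j}\sum_{l\le k}\psi(\xi_i,\xi_l). \tag{18}$$

Let $x_1,\dots,x_6$ be the pairwise correlations of $\xi_i,\xi_l,\xi_{i'},\xi_{l'}$. We claim that
$$|E\,\psi(\xi_i,\xi_l)\psi(\xi_{i'},\xi_{l'})|\le C\sum_{e\ne e'}|x_ex_{e'}|. \tag{19}$$
This is trivial if $i=l$, if $i'=l'$, or if two of the $|x_e|$ exceed $1/100$.

In the remaining case, use $\Phi(y)-\frac12=\frac12E\operatorname{sign}(y-\zeta)$ with an independent standard normal $\zeta$. The expectation in (19) becomes a signed sum $\Gamma(x)$ of nine terms $\frac1{2\pi}\arcsin\varrho$, where each $\varrho$ is the correlation of two differences of standard normal variables. The point $x$ lies in a box in which five coordinates have modulus at most $1/100$. The sixth has modulus at most $1$, and at most $1/2$ if it belongs to the pair $(i,l)$ or $(i',l')$. On this box all differences have variance at least $1$ and all $|\varrho|\le0.6$. Hence $\Gamma$ has bounded second derivatives there.

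Moreover, $\Gamma$ vanishes on the coordinate axes. Indeed, on an axis one of the four variables is independent of the other three, and $E\psi(x,\zeta)=E\psi(\zeta,x)=0$. Switching on the coordinates one at a time therefore expresses $\Gamma(x)$ as a sum of mixed second differences, which proves (19).

Summed over all quadruples of indices, the right-hand side of (19) is at most $Cn^2\Lambda_n^2\le Cn^{2.2}$. By (14), the double sum in (18) is uniformly $O_P(n^{1.1}\log^2n)=o_P(n^{3/2})$.

It remains to treat $Y_k$. Let $\chi(x)=(\arcsin(x/2)-x/2)/(2\pi)$, so that $|\chi(x)|\le\chi(1)|x|^3$. Then
$$\operatorname{Var}Y_k=\frac{k^{2H}}{4\pi}+\sum_{|j|<k}(k-|j|)\chi(\rho(j)).$$
If $k/n\to t>0$, the second term divided by $k$ converges to $\sum_j\chi(\rho_\infty(j))$, where $\rho_\infty$ is the limit of the autocovariances. This sum is at least $\frac34\chi(1)>0$, because $\sum_{j\neq0}|\rho_\infty(j)|\le1$ and $|\rho_\infty(j)|\le 1/2$ for $j\ne0$. Hence $s_n^2=\operatorname{Var}Y_n\ge n^{2H'}/C$.

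Furthermore, $\operatorname{Var}Y_k/s_n^2\to t$. For $H_\infty<1/2$ the first term of the variance is negligible, and for $H_\infty=1/2$ we have $(k/n)^{2H}\to t$. By stationarity, the covariances of $Y_{\lfloor nt\rfloor}/s_n$ converge to those of Brownian motion.

For asymptotic normality we use Theorem 2.2 of Chatterjee (2009). Let $\xi$ be a centred Gaussian vector with covariance matrix $\Sigma$, and let $g\in C^2$ with $Eg(\xi)^4<\infty$. The total variation distance between $g(\xi)$ and the normal law with the same mean and variance is at most
$$2\sqrt5\,\|\Sigma\|^{3/2}\big(E|\nabla g(\xi)|^4\big)^{1/4}\big(E\|\nabla^2g(\xi)\|^4\big)^{1/4}\big/\operatorname{Var}g(\xi),$$
where $\|\cdot\|$ is the operator norm. For a fixed non-trivial linear combination of the $Y_{\lfloor nt_i\rfloor}$, this is at most $C\Lambda_n^{3/2}n^{1/2}/n\le Cn^{-0.35}$.

Finally, $Y_k$ is a Lipschitz function of a standard Gaussian vector, with constant at most $(k\Lambda_k)^{1/2}$. Gaussian concentration gives
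$$E(Y_k/s_n)^4\le C(k/n)^{4H'}\le C(k/n)^2,$$
and tightness follows by stationarity. Thus $Y_{\lfloor nt\rfloor}/s_n$ converges to a Brownian motion, and (18) proves the lemma with $a_n=ns_n$. $\square$

*Proof of Theorem 5.* A strictly monotone $G$ changes the $W_{j,k}$ at most by a common sign, so we may take $X_i=\xi_i$. If the assertion failed, it would fail along a sequence $H_n$ that converges in $[0,1]$. By Lemmas 4 and 5, the corresponding array satisfies Assumption W. Theorem 2 and Pólya's theorem then give a contradiction. $\square$

*Proof of Theorem 6.* Let $B_{H_0}$ and $B_{H_1}$ be independent, and let $\varphi$ be a smooth probability density with compact support. For $r\in\mathbb N$, put
$$Z_r(t)=\int\big(B_{H_1}(t+v/r)-B_{H_1}(v/r)\big)\varphi(v)\,dv,\qquad Y_r=B_{H_0}-rZ_r,$$
and
$$X_{n,i}^{(r)}=n^{H_0}\Big(Y_r\big(\tfrac in\big)-Y_r\big(\tfrac{i-1}n\big)\Big).$$
These rows are stationary and Gaussian. As $r\to\infty$, $Y_r/r\to-B_{H_1}$ uniformly on $[0,1]$, almost surely.

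Every smooth function $f$ on $[0,1]$ with $f(0)=0$ lies in the Cameron–Martin space of $B_{H_0}$. To see this, extend $f$ to a Schwartz function. Then $f(t)=\int(e^{itx}-1)\hat f(x)\,dx$ with $\int|\hat f(x)|^2|x|^{1+2H_0}dx<\infty$. Since $Z_r$ is smooth and independent of $B_{H_0}$, the law of $Y_r$ on $C[0,1]$ is absolutely continuous with respect to that of $B_{H_0}$. Neither law depends on $n$. Events whose probability tends to $0$ under fractional Gaussian noise with parameter $H_0$ therefore keep this property under $X^{(r)}$, for each fixed $r$.

Let $S_k$ denote the partial sums of the observations. We apply this remark to the events
$$\{U_{n,n}>z,\ \phi_n=0\}\qquad\text{and}\qquad\Big\{\max_{j\le k\le n}\Big|W_{j,k}-\frac{jS_k-kS_j}{2\sqrt\pi}\Big|>n^{1+H_0}\Big\}.$$
Under fractional Gaussian noise, the first is negligible by assumption. The second is negligible by (17), since $\sigma^2\to2$.

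Choose $r_n\to\infty$ so slowly that both probabilities still tend to $0$ under $X^{(r_n)}$. This array satisfies Assumption W with $a_n=r_nn^{1+H_0}/(2\sqrt\pi)$ and $Z=B_{H_1}$. Hence
$$\liminf_nP(\phi_n=1)\ge\liminf_nP(U_{n,n}>z)\ge P\big(\Psi(B_{H_1}^\circ)>z\big).$$

For the last assertion, note that $E\,V(B_{H_1}^\circ)^2\le E\|B_{H_1}\|_{L^2}^2\le1$. As $H_1\downarrow0$, the values of $B_{H_1}$ at distinct points $t_1,\dots,t_k\in(0,1]$ converge jointly in distribution to $((\zeta_i-\zeta_0)/\sqrt2)_{i\le k}$, with independent standard normal $\zeta_i$. Since $k$ is arbitrary, $N(B_{H_1}^\circ)\to\infty$ in probability. Therefore $\Psi(B_{H_1}^\circ)\to1$ in probability. $\square$
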